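# Iterated-Logarithm Subsample Sizes for Evaluating and Tuning Large Scale Elastic-Net Regression

Claude

*Autonomous unpublished manuscript*

*Abstract:* When the number $p$ of covariates is comparable to the number $N$ of rows, the full-data Elastic-net coefficients cannot in general be recovered by reading $o(N)$ rows. We show that their prediction risk can be, and we determine the form of the required subsample size. Consider independent Gaussian rows with an unknown, well-conditioned covariance and $p\le N/2$, and fix a small accuracy $\epsilon$. For large $N$, the number of rows that must be read in the worst case to estimate the risk within $\epsilon$ is
$$\frac{N}{\log\log\cdots\log N},\qquad\text{with }\Theta(\log(1/\epsilon))\text{ logarithms.}$$
The same law holds for the risk of the Lasso, and for choosing the better of two Elastic-net tuning pairs up to $\epsilon$. The upper bound comes from a nearly unbiased subsample estimator built by extrapolating correlated resamples. That estimator also applies to deterministic data of any dimension, under spectral conditions and a bound on the fourth moment of the residuals. The lower bound embeds a recursive secret sharing scheme in the optimality conditions of the Elastic-net.

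## 1. Introduction

Subsampling is a standard way to carry out regression on large datasets. Rows can be drawn by leverage (Drineas et al., 2011), or with probabilities that minimize an asymptotic variance (Wang, Zhu and Ma, 2018). Yu, Dou, Chen and Yan (2023) brought the second approach to the Elastic-net of Zou and Hastie (2005) by smoothing its $L_1$ penalty. Their theory takes the hyper-parameters as given. Their simulations select them by cross-validation on 500 observations, for a dataset with $N=10^5$ and $p=50$. They close by pointing to data in which both $p$ and $N$ are large.

In that regime the tuning step raises a question of its own. A subsample with far fewer than $p$ rows does not support an accurate fit. Can it still reveal how well the full-data fit predicts, and which hyper-parameters that fit should use?

Risk estimates for penalized regression in high dimension typically use the whole dataset (Rahnama Rad and Maleki, 2020; Miolane and Montanari, 2021). Coresets and sketches also read every row before compressing (Chhaya, Dasgupta and Shit, 2020; Mai et al., 2023). Learning curves can be extrapolated by assuming a functional form (Goedhart, Klausch and van de Wiel, 2022).

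The closest work is that of Kong and Valiant (2018), which extends Dicker (2014). They estimate the risk of the best *unpenalized* linear predictor under an unknown, well-conditioned covariance. For accuracy $\epsilon$, they show that $p^{1-\Theta(1/\log(1/\epsilon))}$ observations are necessary and sufficient, up to factors depending on $\epsilon$. A related literature treats nonsmooth functionals that are sums over coordinates, where the typical gain is a power of a single logarithm (Lepski, Nemirovski and Spokoiny, 1999; Cai and Low, 2011; Orlitsky, Suresh and Wu, 2016). The Elastic-net alternates coordinatewise thresholding with an unknown linear map, and its rate is of neither kind.

The contributions are as follows.

1. *A nearly unbiased estimator at any sampling rate.* Under two deterministic assumptions, a uniform subsample of any fixed rate gives an estimator of the full-data coefficients with arbitrarily small bias and with variance $O(1/N)$ in every direction. Its bounds do not involve $p$. It also recovers the validation error of the full-data fit.
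2. *The optimal subsample size.* In the Gaussian model of §2, risk estimation and tuning require $N/\log^{(k)}N$ rows in the worst case, where the number $k$ of iterated logarithms has exact order $\log(1/\epsilon)$. The lower bound covers every procedure, including those that choose rows adaptively.
3. *A two-step algorithm.* An explicit procedure using uniform sampling attains the upper bound.

The problem is formulated in §2. The estimator and its properties are given in §3, the optimal subsample size in §4, and the two-step algorithm in §5. Limitations are discussed in §6. All proofs are in the Supplementary Materials below.

## 2. Problem Setup

Let $\mathbf X\in\mathbb R^{N\times p}$ have rows $x_n^\top$, and let $\mathbf Y=(y_1,\dots,y_N)^\top$. For $\lambda_1,\lambda_2\ge0$ and $\alpha\in(0,\infty]$, the full-data estimator is
$$\hat\beta=\arg\min_\beta\ \frac1{2N}\|\mathbf Y-\mathbf X\beta\|^2+\lambda_1\sum_{j=1}^p|\beta_j|_\alpha+\frac{\lambda_2}2\|\beta\|^2. \tag{2.1}$$
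Here $|x|_\infty=|x|$, which gives the Elastic-net, and the Lasso if $\lambda_2=0$. For finite $\alpha$, $|x|_\alpha=\frac2\alpha\log(2\cosh\frac{\alpha x}2)$ gives the smooth Elastic-net of Yu et al. (2023). Their hyper-parameters correspond to $\lambda_1=\lambda\eta/N$ and $\lambda_2=\lambda(1-\eta)/N$.

Write $\hat r=\mathbf Y-\mathbf X\hat\beta$. The norm of a matrix is its operator norm. The $k$-fold iterates of $\log$ and $\exp$ are $\log^{(k)}$ and $\exp^{(k)}$, and $[x]_B$ is $x$ clipped to $[-B,B]$. Scalar functions act on vectors coordinatewise.

**Gaussian model.** Let $\mathcal G_p$ be the set of centered Gaussian laws of $(x,y)\in\mathbb R^{p+1}$ with
$$I/8\preceq\operatorname{Cov}(x)\preceq I,\qquad \operatorname{Var}(y)\le1.$$
Each is a linear model with independent Gaussian noise. The prediction risk of $\beta$ is $R(\beta)=E(y-x^\top\beta)^2$. In §4 and §5 the rows are independent draws from a law in $\mathcal G_p$. In §3 they are deterministic.

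**Subsample sizes.** A *procedure with budget $C$* knows $N$, $p$ and the hyper-parameters. It may randomize, and it reads at most $C$ rows, possibly adaptively. Take $\alpha=\infty$ in the next two definitions.

- $C_{\rm risk}(N,\epsilon;\lambda_2)$ is the least $C$ such that, for every $p\le N/2$ and $\lambda_1\ge0$, some procedure with budget $C$ estimates $R(\hat\beta)$ within $\epsilon$, with probability at least $0.9$ under every law in $\mathcal G_p$.
- $C_{\rm tune}(N,\epsilon)$ is the least $C$ such that, for every $p\le N/2$ and any two pairs $(\lambda_1,\lambda_2)$, some procedure with budget $C$ selects a pair whose full-data risk is within $\epsilon$ of the smaller of the two, with probability at least $0.9$ under every law in $\mathcal G_p$.

## 3. Main Results: Extrapolated Subsampling Algorithm and its Properties

The starting point is iterative thresholding (Daubechies, Defrise and De Mol, 2004). Its gradient step is easy to estimate from a subsample, but thresholding a noisy vector creates bias. Averaging many independent resamples before thresholding would remove that bias, at the price of reading most of the data.

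We average *almost identical* resamples, which need almost no additional rows, and extrapolate in their correlation. This is related to the simulation-extrapolation method of Cook and Stefanski (1994). Other methods of bias reduction are reviewed by Koltchinskii and Li (2023). What is needed here is one extrapolation rule that works for every statistic, whatever its distribution.

For independent standard Gaussian vectors $\xi,\xi^1,\dots,\xi^m$ and a function $f$, put
$$f^{[t]}=\frac1m\sum_{j=1}^m f\big(e^{-t}\xi+\sqrt{1-e^{-2t}}\,\xi^j\big).$$

**Lemma 1.** *There is an absolute constant $Q_0$ with the following property. For every $Q\ge Q_0$ there are an integer $m\le9Q^2$, nodes $t_1,\dots,t_J\in(0,Q^{-8}]$ and real coefficients $c_1,\dots,c_J$, with $J$ and $\sum_i|c_i|$ at most $\exp^{(2)}(Q^3)$, such that*
$$\Big|\sum_{i=1}^Jc_i\,E\phi(f^{[t_i]})-\phi(Ef)\Big|\le\frac{\sqrt{\operatorname{Var}f}}{Q}.$$
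*This holds in every dimension, for every real square-integrable $f$ and every Lipschitz $\phi:\mathbb R\to\mathbb R$ whose derivative has total variation at most $2$.*

We take $Q_0$ sufficiently large throughout. Let $\kappa,\Lambda\ge1$.

**Assumption 1.** *$\|\mathbf X\|^2\le\kappa N$, $\|\mathbf Y\|^2\le\kappa N$, and at least one of the following holds:*

- *(a) $\lambda_2\ge1/\kappa$;*
- *(b) $N^{-1}\sum_{n\notin S}x_nx_n^\top\succeq I/\kappa$ for every set $S$ of at most $N/\kappa$ rows.*

**Assumption 2.** *$N^{-1}\sum_n\hat r_n^4\le\Lambda$.*

Assumption 2 excludes fits that hinge on a single row, such as $\mathbf X=\sqrt NI$ and $\mathbf Y=\pm\sqrt Ne_1$ with $(\lambda_1,\lambda_2)=(0,1)$.

Put $A=\mathbf X/\sqrt{\kappa N}$, and define
$$\phi(u)=\arg\min_x\Big\{\frac{(x-u)^2}2+\frac{\lambda_2}{2\kappa}x^2+N\lambda_1\Big|\frac{x}{\sqrt{\kappa N}}\Big|_\alpha\Big\},\qquad w_\rho(x)=\frac{2}{\rho^2}\big(\rho-\Phi(x)\big)_+,$$
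where $\Phi$ is the standard normal distribution function. At a standard Gaussian *seed*, the weight $w_\rho$ has mean one and is nonzero with probability $\rho$. Unlike a Bernoulli weight, it is Lipschitz in the seed.

---

**Algorithm 1** (Extrapolated Subsampling)

**Input:** $\epsilon,\rho\in(0,1)$, $\kappa$ and $\Lambda$. Set
$$T=\lceil2\kappa^2\log(4\kappa^2/\epsilon)\rceil,\quad\rho_0=\frac\rho{2T},\quad K_0=\max\Big\{Q_0,\Lambda,\frac2{\rho_0},\frac{8\kappa^2}\epsilon\Big\},\quad K_{s+1}=\exp^{(3)}(K_s).$$
Starting from $\Theta_0=0$, define functions of Gaussian seeds for $s=0,\dots,T-1$ as follows.

**Subsampling:** With a new seed $\xi'\in\mathbb R^N$, let
$$U_s=\Theta_s+A^\top\operatorname{diag}\{w_{\rho_0}(\xi')\}\,[\mathbf Y-A\Theta_s]_{K_s^3}.$$

**Extrapolation:** Regard $U_s$ as a function of all its seeds. With the rule of Lemma 1 for $Q=K_s^{10}$, let
$$\Theta_{s+1}=\sum_ic_i\,\phi\big(U_s^{[t_i]}\big).$$

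**Output:** $\tilde\beta=\Theta_T/\sqrt{\kappa N}$.

---

A row is read only if it receives a nonzero weight somewhere in this recursion.

**Theorem 1.** *Algorithm 1 reads the rows independently, with a common probability at most $\rho$ that does not depend on the data. Under Assumptions 1 and 2, for every $p$, $\lambda_1\ge 0$ and $\alpha\in(0,\infty]$,*
$$\|E\tilde\beta-\hat\beta\|\le\epsilon,\qquad\operatorname{Cov}(\tilde\beta)\preceq\frac{K_T^2}{N}I.$$
*Moreover, $K_T\le\exp^{(k)}(\Lambda/\rho)$ with $k=\lceil c_0\kappa^2\log(2\kappa/\epsilon)\rceil$, where $c_0$ is an absolute constant.*

The total variance of $\tilde\beta$ may be large, so $\tilde\beta$ need not predict well. It nevertheless determines how well $\hat\beta$ predicts. Let $(\mathbf X',\mathbf Y')$ be a validation set with $N'\le N$ rows, and let $\mathrm{VE}=\|\mathbf Y'-\mathbf X'\hat\beta\|^2/N'$. From two independent runs $\tilde\beta_1,\tilde\beta_2$ and new seeds $\xi'_n$, form
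$$\widehat{\mathrm{VE}}=\frac1{N'}\sum_{n=1}^{N'}w_\rho(\xi_n')\,[y_n'-x_n'^\top\tilde\beta_1]_{K_T^3}\,[y_n'-x_n'^\top\tilde\beta_2]_{K_T^3}.$$
This reads each training row with probability at most $2\rho$, and each validation row with probability $\rho$.

**Theorem 2.** *Suppose that Assumptions 1 and 2 hold, that $\|\mathbf X'\|^2\le\kappa N'$, and that $\sum_n(y_n'-x_n'^\top\hat\beta)^4\le\Lambda N'$. Then*
$$\Big|\sqrt{E\,\widehat{\mathrm{VE}}}-\sqrt{\mathrm{VE}}\Big|\le2\sqrt\kappa\,\epsilon,\qquad\operatorname{Var}(\widehat{\mathrm{VE}})\le K_T^{18}/N'.$$

Applied fold by fold, Theorem 2 recovers a cross-validation score with a fixed number of folds, without a model for the data.

## 4. Optimal Subsample Size

The tower of exponentials in Theorem 1 cannot be avoided, and its height has the right order.

**Theorem 3.** *There are absolute constants $c_-,c_+,\epsilon_0>0$ such that the following holds. For every $\epsilon\in(0,\epsilon_0)$, every $\lambda_2\in[0,1]$ and all $N\ge N_0(\epsilon)$, both $C=C_{\rm risk}(N,\epsilon;\lambda_2)$ and $C=C_{\rm tune}(N,\epsilon)$ satisfy*
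$$\frac N{\log^{(\lfloor c_-\log(1/\epsilon)\rfloor)}N}\ \le\ C\ \le\ \frac N{\log^{(\lceil c_+\log(1/\epsilon)\rceil)}N}.$$

The hard instances lie in the usual proportional regime. For fixed $\epsilon$, they have $p\asymp N$, and for risk estimation $\lambda_1\asymp N^{-1/2}$.

**Corollary 1.** *Fix $\lambda_2\in[0,1]$ and $\alpha=\infty$. There are budgets $C_N=o(N)$ with which $R(\hat\beta)$ can be estimated consistently, uniformly over $p\le N/2$, $\lambda_1\ge0$ and $\mathcal G_p$. Any budgets with this property satisfy $C_N\ge N/\log^{(k)}N$ for every fixed $k$ and all large $N$.*

For the lower bound, one bit that changes the risk is hidden in the correlations between covariates and response. One layer of encoding turns a leakage probability $\rho$ into $e^{-c/\rho}$. It multiplies the dimension by a constant, and one layer of soft thresholding decodes it. The Elastic-net decodes $T$ layers and keeps a signal of size $e^{-O(T)}$.

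Two earlier ideas enter this construction. Priors that agree at low orders are standard in nonsmooth functional estimation (Lepski et al., 1999; Cai and Low, 2011), and Bogdanov et al. (2016) connected such pairs with secret sharing. Recursive encoding to reduce random leakage appears in Ananth, Ishai and Sahai (2018). The construction here must also have a constant rate per layer and be decoded by a well-conditioned convex problem.

## 5. Implementation

---

**Algorithm 2** (Two-Step Risk Estimation)

**Input:** $\epsilon\in(0,1)$. Let $\kappa$ be a sufficiently large absolute constant and $\epsilon'=\epsilon/(14\kappa)$. Let $k$ be the integer of Theorem 1 for $(\kappa,\epsilon')$, and set $\Lambda=1/\rho=\log^{(k+2)}N$.

**Step 1:** Set aside a set $\mathcal V$ of $\lceil\sqrt N\rceil$ rows and delete their terms from (2.1). Run Algorithm 1 twice, independently, on the remaining problem with accuracy $\epsilon'$. Call the outputs $\tilde\beta_1,\tilde\beta_2$.

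**Step 2:** Return
$$\hat R=|\mathcal V|^{-1}\sum_{n\in\mathcal V}(y_n-x_n^\top\tilde\beta_1)(y_n-x_n^\top\tilde\beta_2).$$
If the two steps would read more than $3\rho N$ rows, return $0$ instead.

---

**Theorem 4.** *Fix $\epsilon\in(0,1)$. For large $N$, Algorithm 2 reads at most $N/\log^{(k+3)}N$ rows, where $k=O(\log(2/\epsilon))$. As $N\to\infty$,*
$$P\big(|\hat R-R(\hat\beta)|>\epsilon\big)\to0,$$
*uniformly over $p\le N/2$, $\lambda_1,\lambda_2\ge0$, $\alpha\in(0,\infty]$ and the laws in $\mathcal G_p$.*

To tune over a fixed finite list of pairs, run Algorithm 2 for each pair with the same seeds, and hence the same rows. Then select the pair with the smallest estimate.

## 6. Discussions

Evaluating a high-dimensional Elastic-net fit takes asymptotically fewer rows than computing it, but the worst-case saving is very small. At a sufficiently small fixed accuracy, even $N/\log\log\log N$ rows are too few. A guarantee for tuning on a much smaller subsample must therefore use further structure, such as low dimension or sparsity.

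The results have three main limitations. First, the constants $c_-$ and $c_+$ do not match. Second, the algorithms establish what is possible and have constants far too large for practice, so no numerical study is reported. Third, the lower bound uses a specially designed covariance and $\alpha=\infty$, and its tuning version varies both hyper-parameters.

The lower bound counts every row that is read. It does not restrict methods that scan the full data to compute sampling probabilities.

## Supplementary Materials

### S1. Proof of Lemma 1

Let $P_tf(\xi)=E\{f(e^{-t}\xi+\sqrt{1-e^{-2t}}\xi^1)\mid\xi\}$ be the Ornstein–Uhlenbeck semigroup. We use a classical theorem on symmetric Markov semigroups (Stein, 1970, Chapter III, §2; Liskevich and Perelmuter, 1995):

> For $2\le k<\infty$, the map $t\mapsto P_t$ extends to a holomorphic family of contractions of complex $L^k$ on the sector $|\arg t|<\pi/k$.

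Put $m=\lceil8Q^2\rceil$, $u=Ef$ and $\sigma^2=\operatorname{Var}f$. For $a\in\mathbb R$, let
$$g_a(t)=E|f^{[t]}-a|-|u-a|.$$
The second derivative of $\phi$ is a signed measure $\varsigma$ of total variation at most $2$. For a constant $b$,
$$\phi(x)-\phi(u)=b(x-u)+\tfrac12\int(|x-a|-|u-a|)\,\varsigma(da).$$
Since $Ef^{[t]}=u$, it suffices to find a rule with $\sum_ic_i=1$ and $|\sum_ic_ig_a(t_i)|\le\sigma/Q$ for all $a$.

*Large times.* The terms of $f^{[t]}$ are independent given $\xi$, so $\operatorname{Var}f^{[t]}\le\sigma^2(e^{-2t}+1/m)$. At $t_*=\log m$ this gives
$$|g_a(t_*)|\le\sigma\sqrt{2/m}\le\sigma/(2Q). \tag{S.1}$$

*Analytic continuation.* For real $\omega$, put $h=e^{\mathrm i\omega(f-u)/m}-1$. Conditional independence gives
$$\varphi_\omega(t):=Ee^{\mathrm i\omega(f^{[t]}-u)}=E\{P_t(1+h)\}^m.$$
By the quoted theorem, $\varphi_\omega$ is holomorphic on $\mathbb S=\{|\arg t|<\pi/m\}$, and $|\varphi_\omega|\le1$ there. We have $|Eh|\le\omega^2\sigma^2/(2m^2)$, $|h|\le2$ and $\|h\|_2\le|\omega|\sigma/m$. Hence, on $\mathbb S$,
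$$|\varphi_\omega(t)-1|\le m|Eh|+\sum_{k=2}^m\binom mk\|h\|_k^k\le3^m\omega^2\sigma^2.$$
The identity $|x|=\pi^{-1}\int_{\mathbb R}(1-\cos\omega x)\,\omega^{-2}d\omega$ gives, for $t>0$,
$$g_a(t)=\frac1\pi\int_{\mathbb R}e^{\mathrm i\omega(u-a)}\,\frac{1-\varphi_\omega(t)}{\omega^2}\,d\omega.$$
On $\mathbb S$ the integrand is dominated by $\min(2/\omega^2,3^m\sigma^2)$. Therefore $g_a$ extends holomorphically to $\mathbb S$, with $|g_a|\le3^m\sigma$.

*Extrapolation.* The map
$$\zeta(t)=\frac{(Q^8t)^{m/2}-1}{(Q^8t)^{m/2}+1}$$
sends $\mathbb S$ conformally onto the unit disc, and $(0,Q^{-8}]$ onto $(-1,0]$. Write $\zeta(t_*)=1-\eta$. Then $0<\eta<1$ and $\log(1/\eta)=O(Q^2\log Q)$. Choose
$$J=\Big\lceil\frac2\eta\log\frac{2Q3^m}\eta\Big\rceil,\qquad \zeta(t_i)=\zeta_i=-\frac{i\eta}{4J},\qquad c_i=\prod_{j\ne i}\frac{1-\eta-\zeta_j}{\zeta_i-\zeta_j}.$$
The $c_i$ are Lagrange coefficients, so they sum to one. Hermite's contour formula for the interpolation error, on circles of radius increasing to one, gives
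$$\Big|g_a(t_*)-\sum_ic_ig_a(t_i)\Big|\le\frac{3^m\sigma}\eta\Big(\frac{1-3\eta/4}{1-\eta/4}\Big)^J\le\frac{3^m\sigma}{\eta}e^{-\eta J/2}\le\frac\sigma{2Q}.$$
Together with (S.1), this is the required bound. Finally, $\log J=O(Q^2\log Q)$ and $\sum_i|c_i|\le(4J/\eta)^J$. Thus both $J$ and $\sum_i|c_i|$ are at most $\exp^{(2)}(Q^3)$ for large $Q$. ∎

### S2. Proofs of Theorems 1 and 2

We use two facts. First, suppose $\Theta$ is a $K$-Lipschitz map of a $d$-dimensional standard Gaussian vector. The Gaussian Poincaré inequality gives
$$\operatorname{Cov}\Theta\preceq K^2I,\qquad\operatorname{tr}\operatorname{Cov}\Theta\le E\|\nabla\Theta\|_F^2\le K^2d. \tag{S.2}$$

Second, let $Z_n$ be centered with variance at most $K^2$, where $K\ge\Lambda$. Then $h_n(x)=E[x-Z_n]_{K^3}$ is nondecreasing and 1-Lipschitz. Since $(|x|-B)_+\le x^2/(4B)$, we have $|h_n(x)-x|\le(x^2+K^2)/(4K^3)$. Writing $h(r)=(h_n(r_n))_n$, we obtain
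$$\|h(r)-r\|\le\sqrt N/K\qquad\text{if }r\in\mathbb R^N\text{ and }\textstyle\sum_nr_n^4\le\Lambda N. \tag{S.3}$$

**Proof of Theorem 1.** Say that a statistic has *complexity $K$ and rate $\varrho$* if the following hold.

- It is a $K$-Lipschitz function of independent seeds $\xi_1,\dots,\xi_N\sim\mathcal N(0,I_d)$, with $d\le K$.
- It is computed from the seeds and the rows $n$ with $\xi_n\in\mathcal H$.
- The set $\mathcal H$ does not depend on the data, is a union of at most $K$ half-spaces, and has Gaussian measure at most $\varrho$.

*Step 1: $\Theta_s$ has complexity $K_s$ and rate $2s\rho_0$.* This holds for $s=0$. Assume it for $s$, and write $K=K_s$ and $Q=K^{10}$.

The function $w_{\rho_0}$ is bounded by $K$ and is $K^2$-Lipschitz, and $\|A\|\le1$. So $U_s$ has Lipschitz constant at most $K+K^2+K^5\le K^6$. It adds one seed coordinate per row and one half-space of measure $\rho_0$.

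For the extrapolation step, fix a row $n$, a resample $j$ and one half-space of $U_s$, with unit normal $e$. Write
$$(e^\top\xi_n,\ e^\top\xi_n^j)=\mathsf r(\cos\Psi,\sin\Psi),$$
where $\Psi$ is uniform and independent of $\mathsf r$. The perturbed seed at time $t$ has projection $\mathsf r\cos(\Psi-\vartheta)$, with $\vartheta=\arccos e^{-t}\le\sqrt{2t}$. Given $\mathsf r$, the half-space corresponds to an arc of angles. Hence the probability that $\xi_n$ is outside the half-space, but its perturbation is inside for some $t\le Q^{-8}$, is at most $\sqrt2Q^{-4}/(2\pi)$.

Summing over resamples and half-spaces, the rate increases by at most $m(K+1)Q^{-4}\le1/K\le\rho_0$. This bound does not involve the number $J$ of nodes.

The statistic $\Theta_{s+1}$ has at most $(m+1)(K+1)$ seed coordinates per row and at most $Jm(K+1)$ half-spaces. Since $\phi$ is 1-Lipschitz, its Lipschitz constant is at most $K^6\sum_i|c_i|$. All three numbers are at most $10K^{26}\exp^{(2)}(K^{30})\le K_{s+1}$, which completes the induction. The sampling claim follows, and (S.2) gives the covariance bound.

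*Step 2: the bias.* Put $\hat\theta=\sqrt{\kappa N}\hat\beta$. The optimality condition for (2.1) is
$$\hat\theta=\phi(\hat u),\qquad\hat u=\hat\theta+A^\top\hat r.$$
The penalty is smallest at zero, so comparison with $\beta=0$ gives $\|\hat r\|\le\|\mathbf Y\|$. In either case of Assumption 1, the same comparison gives $\|\hat\beta\|\le2\kappa$.

Let $\theta_s=E\Theta_s$ and $e_s=\|\theta_s-\hat\theta\|/\sqrt N$. Then $e_0\le2\kappa^{3/2}$. We claim that if $e_s\le2\kappa^{3/2}$, then
$$e_{s+1}\le qe_s+2/K_0,\qquad q=1-1/(2\kappa^2). \tag{S.4}$$
Since $K_0\ge8\kappa^2$, this inequality preserves the hypothesis on $e_s$.

The derivative $\phi'$ is even, takes values in $[0,1]$, and is nondecreasing on $(0,\infty)$. For $\alpha=\infty$, this is because $\phi$ is a scaled soft threshold. For finite $\alpha$, it is because the second derivative of $|x|_\alpha$ is even and decreases in $|x|$. Thus Lemma 1 applies to each coordinate of $U_s$. With $K=K_s$, (S.2) gives
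$$\|\theta_{s+1}-\phi(EU_s)\|\le K^{-10}(\operatorname{tr}\operatorname{Cov}U_s)^{1/2}\le\sqrt N/K.$$

Define $h$ as above with $Z=A(\Theta_s-\theta_s)$, and let $r=\mathbf Y-A\theta_s$. The new weights have mean one and are independent of $\Theta_s$, so $EU_s=\theta_s+A^\top h(r)$. There is a diagonal matrix $0\preceq D\preceq I$ of average slopes with $h(r)-h(\hat r)=D(r-\hat r)$. Therefore
$$EU_s-\hat u=(I-A^\top DA)(\theta_s-\hat\theta)+A^\top\{h(\hat r)-\hat r\}.$$
By (S.3), the last term has norm at most $\sqrt N/K$. It remains to check that $\operatorname{Lip}(\phi)\,\|I-A^\top DA\|\le q$. Both factors are at most one.

In case (a), $\operatorname{Lip}(\phi)\le(1+\kappa^{-2})^{-1}\le q$.

In case (b), we have $\|r\|\le3\kappa^{3/2}\sqrt N$. So at most $40\kappa^3N/K^6\le N/\kappa$ rows have $\max(|r_n|,|\hat r_n|)>K^3/2$. On the other rows $D_{nn}\ge1/2$, because Chebyshev's inequality gives $h_n'\ge1-4K^{-4}$ on $[-K^3/2,K^3/2]$. Hence $A^\top DA\succeq I/(2\kappa^2)$.

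This proves (S.4). Consequently,
$$\|E\tilde\beta-\hat\beta\|\le e_T\le2\kappa^{3/2}q^T+4\kappa^2/K_0\le\epsilon.$$
Finally, $K_T=\exp^{(3T)}(K_0)$ and $K_0\le e^{O(T)}\Lambda/\rho$. Since $\exp^{(j)}(x)\ge e^jx$, we obtain $K_T\le\exp^{(O(T))}(\Lambda/\rho)$. ∎

**Proof of Theorem 2.** Write $K=K_T$ and $\bar\beta=E\tilde\beta$. The vector $\mathbf X'\tilde\beta$ is $K$-Lipschitz in the seeds. Define $h$ with $Z=\mathbf X'(\tilde\beta-\bar\beta)$. By independence,
$$E\,\widehat{\mathrm{VE}}=\|h(\mathbf Y'-\mathbf X'\bar\beta)\|^2/N'.$$
Since $h$ is 1-Lipschitz, (S.3) with $N'$ in place of $N$ gives
$$\|h(\mathbf Y'-\mathbf X'\bar\beta)-(\mathbf Y'-\mathbf X'\hat\beta)\|\le\|\mathbf X'(\bar\beta-\hat\beta)\|+\sqrt{N'}/K\le2\epsilon\sqrt{\kappa N'}.$$
This proves the first claim. As a function of all its seeds, $\widehat{\mathrm{VE}}$ has Lipschitz constant at most $(K^8+2K^5)/\sqrt{N'}\le K^9/\sqrt{N'}$. The second claim follows from (S.2). ∎

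### S3. Proof of Theorem 4

We use the following standard fact (Vershynin, 2012, Corollary 5.35). The singular values of an $n\times p$ standard Gaussian matrix lie in $[\sqrt n-\sqrt p-t,\sqrt n+\sqrt p+t]$, except with probability $2e^{-t^2/2}$.

Let $\hat\beta^-$ solve the problem without the rows in $\mathcal V$. This is an instance of (2.1) with $N-|\mathcal V|$ rows and rescaled penalties.

*The assumptions hold.* Apply the singular value bound with $t=\sqrt N/10$. Take a union bound over the at most $(e\kappa)^{N/\kappa}$ sets of deleted rows. For a large absolute $\kappa$, this shows that Assumption 1 holds with alternative (b), with probability tending to one.

Let $\hat\beta^{(n)}$ be the solution after row $n$ is deleted as well. Comparing the two minimizations gives
$$|y_n-x_n^\top\hat\beta^-|\le|y_n-x_n^\top\hat\beta^{(n)}|.$$
Under Assumption 1(b), $\|\hat\beta^{(n)}\|\le2\kappa$. Also, $\hat\beta^{(n)}$ is independent of row $n$. Therefore
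$$E\big\{(y_n-x_n^\top\hat\beta^-)^4\,\mathbf 1_{\text{Assumption 1(b)}}\big\}\le3(1+2\kappa)^4.$$
Since $\Lambda\to\infty$, Markov's inequality gives Assumption 2 with probability tending to one.

*Removing $\mathcal V$ is negligible.* Strong convexity and the independence of $\hat\beta^-$ from the rows in $\mathcal V$ give
$$\|\hat\beta-\hat\beta^-\|=O_P\big(N^{-1}\|\mathbf X_{\mathcal V}\|\,\|\mathbf Y_{\mathcal V}-\mathbf X_{\mathcal V}\hat\beta^-\|\big)=O_P(N^{-1/4}).$$
The function $\sqrt R$ is 1-Lipschitz and satisfies $\sqrt{R(\beta)}\le1+\|\beta\|$. Hence $R(\hat\beta)-R(\hat\beta^-)=o_P(1)$.

*The estimate concentrates.* Condition on training rows that satisfy both assumptions. For large $N$,
$$K:=K_T\le\exp^{(k)}\big((\log^{(k+2)}N)^2\big)\le\log N.$$
Put $\bar\beta=E\tilde\beta_1$ and $S=\operatorname{Cov}\tilde\beta_1$. Theorem 1 gives $S\preceq2K^2I/N$ and
$$|R(\bar\beta)-R(\hat\beta^-)|\le(3+4\kappa)\epsilon'\le\epsilon/2.$$

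Given the seeds, $\hat R$ has mean $R_{12}=E_{x,y}(y-x^\top\tilde\beta_1)(y-x^\top\tilde\beta_2)$ and variance at most $3R(\tilde\beta_1)R(\tilde\beta_2)/|\mathcal V|$. The expectation of this variance bound is $O(K^4/\sqrt N)$.

Over the seeds, $R_{12}$ has mean $R(\bar\beta)$. With $\Omega=\operatorname{Cov}(x)$ and $g=\Omega\bar\beta-E(xy)$, its variance is
$$2g^\top Sg+\operatorname{tr}(\Omega S\Omega S)=O(K^4/N).$$
Thus $\hat R=R(\bar\beta)+o_P(1)$.

The event that more than $3\rho N$ rows are needed has vanishing probability, by Chebyshev's inequality. Also, $3\rho N\le N/\log^{(k+3)}N$ for large $N$. All bounds are uniform in the stated parameters. ∎

### S4. A secret sharing scheme decoded by soft thresholding

Let $\operatorname{soft}(x)=x-[x]_1$. For a symmetric matrix $W$ with $\|W\|\le1/2$, let $z(W,b)$ be the unique solution of $z=\operatorname{soft}(b+Wz)$. The contraction property gives
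$$\|z(W,b)-z(W,b')\|\le2\|b-b'\|,\qquad z(W,0)=0. \tag{S.5}$$

**Lemma 2.** *There are absolute constants $\Delta\ge2$ and $c_*\ge1$ with the following property. Let $k_1,\dots,k_T$ be powers of two with $k_\ell\ge11\Delta^2$ and $k_{\ell+1}\le2^{k_\ell}$. Put*
$$n_T=\prod_{\ell\le T}(\Delta k_\ell)^2,\qquad m_T=\Delta^{-3T}n_T.$$
*Then there is a randomized encoding of each secret $s\in\{\pm1\}^{m_T}$ into shares $v\in\{\pm1\}^{n_T}$ and a public part $\mathcal P=(W,b^\circ,D,d)$. The public part has nonrandom dimensions, and its law does not depend on $s$. With $b=(2v,b^\circ)$ and the readout $\hat s=Dz(W,b)+d$, the following hold.*

1. *$W$ is symmetric of order at most $2n_T$, and $\|W\|\le1/12$, $\|b\|^2\le9n_T$, $\|D\|\le c_*$, $\|d\|_\infty\le c_*$.*
2. *$E\hat s=s$, and $\|\hat s\|^2\le16m_T$ surely.*
3. *Call a set $S$ of share indices safe if the law of $(\mathcal P,v_S)$ does not depend on $s$. A random set containing each index independently with probability $1/(11\Delta^2k_1)$ is safe with probability at least $1-4^{-k_T}$.*

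**Proof.** *Two laws on the integers.* Let $\mathsf k$ be the probability density proportional to $\{\sin(x/8)/x\}^8$. Its characteristic function $\hat{\mathsf k}$ vanishes outside $[-1,1]$. Let $\nu_+$ give mass $2\mathsf k(j)$ to each even integer $j$, and let $\nu_-$ give mass $2\mathsf k(j)$ to each odd integer $j$. Poisson summation gives
$$\hat\nu_\pm(\omega)=\sum_{j\in\mathbb Z}(\pm1)^j\,\hat{\mathsf k}(\omega+\pi j)=\hat{\mathsf k}(\omega)\qquad(|\omega|\le1). \tag{S.6}$$
Thus $\nu_\pm$ are probability laws. They are symmetric and have finite sixth moments.

Fix an even integer $M\ge2$ such that both laws give mass at least $7/8$ to $[-M,M]$. Define
$$\chi(x)=1-\sum_{j=-M}^{M-1}(-1)^j[4x-4j-2]_1=\chi_0+\sum_{j=-M}^{M-1}(-1)^j\operatorname{soft}(4x-4j-2).$$
Here $\chi_0$ is a constant, because the terms linear in $x$ cancel. We have $|\chi|\le1$. Also, $\chi(x)=(-1)^j$ whenever $|x-j|\le1/4$ for an integer $j$ with $|j|\le M$.

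Put $c_*=2\max(\sqrt{2M},|\chi_0|)$. We take $\Delta$ to be a large power of two. In this proof, the constants in $O(\cdot)$ depend on neither $\Delta$ nor the level.

*The encoding.* At level $0$ there is one secret bit. Set $v=s$, $W=0$, $b=2v$, $D=1$ and $d=0$, so that $\hat s=s$.

At level $\ell\ge1$, write
$$k=k_\ell,\qquad L=\Delta^2k^2,\qquad r=k^2/\Delta,\qquad m=m_\ell=rm_{\ell-1}.$$
Let $H$ consist of $r$ rows of an $L\times L$ Hadamard matrix. Then $HH^\top=LI$ and $\|kH/L\|=1/\Delta$. The arrays below carry the Euclidean norm of their entries. Encode $s$ as follows.

- Draw a uniform signed permutation matrix $\Pi$, and arrange $s'=\Pi s$ as an $m_{\ell-1}\times r$ array.
- Draw an array $\theta$ with independent entries $\theta_i\sim\nu_{s_i'}$, and put $\Xi=\theta H/k$.
- Given $\theta$, draw an $m_{\ell-1}\times L$ array $G$ of independent signs with mean $\sin\Xi$.
- Encode each of the $L$ columns of $G$ by an independent copy of the level $\ell-1$ scheme.

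The shares at level $\ell$ are the shares of these $L$ copies.

*Decoding.* Let $\hat G$ be the array of readouts of the copies, and let $u=(k/L)\hat GH^\top$. Condition on $s'$. Given $\theta$, the columns of $\hat G$ are independent, have the columns of $\sin\Xi$ as their means, and have squared norms at most $16m_{\ell-1}$. Therefore
$$\|u\|\le4\sqrt{\Delta m},\qquad E\|u-E(u\mid\theta)\|^2\le(k/L)^2\,Lr\cdot16m_{\ell-1}=16m/\Delta^2.$$

Next, $E(u\mid\theta)-\theta=(k/L)(\sin\Xi-\Xi)H^\top$. Each entry of $\Xi$ has sixth moment $O(r^3/k^6)=O(\Delta^{-3})$, and $\Xi$ has $\Delta^3m$ entries. Using $|\sin x-x|\le|x|^3$, we conclude that $E\|u-\theta\|^2=O(m/\Delta^2)$.

We have $\chi(u_i)=s_i'$ unless $|\theta_i|>M$ or $|u_i-\theta_i|>1/4$. Hence
$$E\langle\chi(u),s'\rangle\ge\{3/4-O(\Delta^{-2})\}\,m. \tag{S.7}$$

*Embedding the decoder.* Let $\bar W$ be the direct sum of the matrices of the copies, let $\bar b$ be their stacked vectors, and put $\bar z=z(\bar W,\bar b)$. The array $u$ is an affine function of $\bar z$, with public coefficients. Add a layer of $2Mm$ coordinates $(i,j)$, and let $V,b'$ be the coefficients of the affine map
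$$(V\bar z+b')_{(i,j)}=4u_i-4j-2,\qquad-M\le j<M.$$
Then $\|V\|=O(1/\Delta)$, and both $\|b'\|$ and $\|V\bar z+b'\|$ are $O(\sqrt{\Delta m})$. Set
$$W=\begin{pmatrix}\bar W&V^\top\\V&0\end{pmatrix},\qquad b=(\bar b,b').$$
Up to an ordering of coordinates, $b$ has the form $(2v,b^\circ)$.

The readout at each level will use only the newest layer. Thus $W$ is block tridiagonal across layers, with zero diagonal blocks and off-diagonal blocks of norm $O(1/\Delta)$. So $\|W\|\le1/12$ for large $\Delta$. Summing over layers, the order of $W$ is at most $n_\ell(1+2M\sum_{i\ge1}\Delta^{-3i})\le2n_\ell$. In the same way,
$$\|b\|^2\le n_\ell\Big(4+O(\Delta)\sum_{i\ge1}\Delta^{-3i}\Big)\le9n_\ell.$$

Because $W$ is symmetric, the new layer feeds back into the old ones. Write $z(W,b)=(z',z'')$, and put $z^\circ=\operatorname{soft}(V\bar z+b')$. Then $z'=z(\bar W,\bar b+V^\top z'')$ and $z''=\operatorname{soft}(Vz'+b')$. By (S.5), $\|z''-z^\circ\|\le2\|V\|^2\|z''\|$. Hence
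$$\|z''-z^\circ\|\le4\|V\|^2\|z^\circ\|=O(\Delta^{-3/2}\sqrt m).$$

Define $\tilde s_i=\chi_0+\sum_j(-1)^jz''_{(i,j)}$. For large $\Delta$, the last bound gives $\|\tilde s-\chi(u)\|\le\sqrt m/8$. So $\|\tilde s\|\le2\sqrt m$, and (S.7) gives
$$\varkappa:=E\langle\tilde s,s'\rangle/m\ge1/2.$$
The number $\varkappa$ does not depend on $s$, since $s'$ is uniform.

Set $\hat s=\Pi^\top\tilde s/\varkappa$. This defines $D$ and $d$, and gives the bounds on $D$, $d$ and $\|\hat s\|$. If $\pi$ is the permutation underlying $\Pi$, then $(\Pi^\top\tilde s)_is_i=\tilde s_{\pi(i)}s'_{\pi(i)}$. Since $\pi$ is uniform and independent of $(s',\tilde s)$, we get $E\hat s=s$. This proves properties 1 and 2.

*Privacy.* Given $\theta$, the joint probability function of at most $k$ entries in row $a$ of $G$ is a product of at most $k$ factors $(1\pm\sin\Xi_{aj})/2$. This is a trigonometric polynomial in row $a$ of $\theta$, and its frequency in each coordinate lies in $[-1,1]$. By (S.6), its expectation does not depend on $s'$. The rows of $G$ are independent given $\Pi$. Hence, given $\Pi$, the law of any $k$ columns of $G$ does not depend on $s$.

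The public part is a function of $\Pi$ and the public parts of the copies, and the copies are independent given $(\Pi,G)$. It follows that a set of shares is safe whenever it is unsafe for at most $k$ of the copies. In particular, the empty set is safe by induction, so the law of $\mathcal P$ does not depend on $s$.

Let $q_\ell$ be the probability that the random set is unsafe at level $\ell$, so that $q_0=1/(11\Delta^2k_1)$. If $q_{\ell-1}\le1/(11\Delta^2k_\ell)$, then
$$q_\ell\le\binom L{k_\ell}q_{\ell-1}^{k_\ell}\le(e\Delta^2k_\ell q_{\ell-1})^{k_\ell}\le4^{-k_\ell}.$$
For $\ell<T$, this is at most $k_{\ell+1}^{-2}\le1/(11\Delta^2k_{\ell+1})$. Induction proves property 3. ∎

### S5. Proofs of Theorem 3 and Corollary 1

The upper bounds follow from Theorem 4, applied with accuracy $\epsilon/2$ in the case of tuning.

For the lower bounds, put
$$\tau=\epsilon^{1/4},\qquad T=\Big\lfloor\frac{\log(1/\tau)}{3\log\Delta}\Big\rfloor,\qquad C=\Big\lfloor\frac N{\log^{(T-1)}N}\Big\rfloor.$$
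We show that budget $C$ is insufficient. Since $T\asymp\log(1/\epsilon)$, this proves the theorem. Below, the constants in $O(\cdot)$ are absolute, $\tau$ is small and fixed, and $N\to\infty$.

*Step 1: reduction to a quadratic problem.* Let $I/8\preceq\Sigma\preceq3I/4$, $\|c\|=O(\tau)$ and $p=O(\tau^6N)$. Consider the law
$$y\sim\mathcal N(0,1),\qquad x=yc+\Sigma^{1/2}g,\qquad g\sim\mathcal N(0,I_p)\text{ independent of }y. \tag{S.8}$$
It belongs to $\mathcal G_p$, and $p\le N/2$. Its risk is
$$R(\beta)=1+\mathcal E(\beta)+(c^\top\beta)^2,\qquad\mathcal E(\beta)=\beta^\top\Sigma\beta-2c^\top\beta.$$
Call $\frac12\mathcal E(\beta)+\lambda_1\|\beta\|_1+\frac{\lambda_2}2\|\beta\|^2$ the *surrogate*. Suppose that $\|\bar\beta\|=O(\tau)$, and that the surrogate has a subgradient of norm $O(\tau^3)$ at $\bar\beta$. We claim that, with probability at least $0.99$,
$$R(\hat\beta)=1+\mathcal E(\bar\beta)+O(\tau^4). \tag{S.9}$$

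The gradient of the empirical loss at $\bar\beta$ differs from $\Sigma\bar\beta-c$ by two terms. One is $cc^\top\bar\beta$, of norm $O(\tau^3)$. The other is centered, with expected squared norm at most $3pR(\bar\beta)/N=O(\tau^6)$. Also, $\mathbf X^\top\mathbf X/N\succeq I/16$ with probability tending to one. Markov's inequality and strong convexity give $\|\hat\beta-\bar\beta\|=O(\tau^3)$ with probability at least $0.99$. Since $\|\nabla R(\bar\beta)\|=O(\tau)$, (S.9) follows.

*Step 2: hiding a bit.* Put $k_{T+1}=N$. For $\ell=T,\dots,1$, let $k_\ell$ be the least power of two that is at least $\log_2k_{\ell+1}$. For large $N$, Lemma 2 applies, with
$$k_1=O(\log^{(T)}N),\qquad4^{-k_T}\le N^{-2},\qquad n_T\le(2\Delta\log_2N)^{2T}.$$

For $\sigma\in\{\pm1\}$, encode the secret $\sigma\mathbf 1$ independently $J=\lceil\tau^6N/n_T\rceil$ times. Note that $J\to\infty$. Let $W,b,D,d$ now denote the resulting direct sums and stacked vectors. Set
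$$n=Jn_T\in[\tau^6N,2\tau^6N],\qquad\lambda_1=\tau/\sqrt n,\qquad\mu=\lambda_2+\tfrac12,$$
$$\Sigma_0=\tfrac12I-\mu W,\qquad c^0=\lambda_1b.$$
The surrogate for $(\Sigma_0,c^0)$ is minimized at $\beta^0=\lambda_1z(W,b)/\mu$. We have $\|c^0\|\le3\tau$ and $\|\beta^0\|=O(\tau)$.

Put $a=D^\top\mathbf 1/(c_*\sqrt{Jm_T})$, so that $a$ is public and $\|a\|\le1$. Let $t=a^\top\beta^0$. The average of all readout coordinates equals $\Gamma t+\bar d$, where $\bar d$ is the average entry of $d$ and
$$\Gamma=c_*\mu\Delta^{3T/2}/\tau,\qquad\frac1{2\tau}\le\Gamma=O(\tau^{-3/2}).$$
By Lemma 2 and Chebyshev's inequality over the $J$ copies,
$$t=(\sigma-E\bar d)/\Gamma+o_P(1), \tag{S.10}$$
and $E\bar d$ does not depend on $\sigma$.

Similarly, $\mathcal E_0=\beta^{0\top}\Sigma_0\beta^0-2c^{0\top}\beta^0$ is a sum of $J$ independent terms, each of size $O(\tau^2/J)$. Hence $\mathcal E_0=e_\sigma+o_P(1)$, where $e_\sigma$ is its mean. Comparison with $\beta=0$ shows that $e_\sigma\le0$, and clearly $|e_\sigma|=O(\tau^2)$.

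*Step 3: making the risk depend on the bit.* We append two blocks of $n$ covariates. Their feedback on $\beta^0$ cancels to first order, but their effect on the risk does not.

Let $\mathbf e=\mathbf 1/\sqrt n\in\mathbb R^n$, $s_1=1/4$, $s_2=1/2$ and $\gamma\in\{0,\tau\}$. In (S.8), take
$$\Sigma=\begin{pmatrix}\Sigma_0&\gamma a\mathbf e^\top&-\gamma a\mathbf e^\top\\\gamma\mathbf ea^\top&s_1I&0\\-\gamma\mathbf ea^\top&0&s_2I\end{pmatrix},\qquad c=\begin{pmatrix}c^0\\(1+s_1+\lambda_2)\tau\mathbf e\\(1+s_2+\lambda_2)\tau\mathbf e\end{pmatrix}.$$
Then $I/8\preceq\Sigma\preceq3I/4$, $\|c\|\le5\tau$ and $p\le4n$. Put $\bar\beta=(\beta^0,u_1\mathbf e,u_2\mathbf e)$, with
$$u_1=\tau-\frac{\gamma t}{s_1+\lambda_2},\qquad u_2=\tau+\frac{\gamma t}{s_2+\lambda_2}.$$
Both numbers are positive, and $\lambda_1\mathbf 1=\tau\mathbf e$. So $\bar\beta$ satisfies the optimality conditions of the surrogate exactly in the last two blocks. In the first block the error is $\gamma(u_1-u_2)a$, of norm $O(\tau^3)$. Thus Step 1 applies.

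Direct expansion gives
$$\mathcal E(\bar\beta)=\mathcal E_0-\big(\tfrac{19}4+4\lambda_2\big)\tau^2+\omega\tau\gamma t+O(\tau^4),$$
where
$$\omega=2(1+\lambda_2)\Big(\frac1{s_1+\lambda_2}-\frac1{s_2+\lambda_2}\Big)\in\big[\tfrac13,4\big].$$
Combine this with (S.9) and (S.10). With probability at least $0.98$ over the encoding and the data, $R(\hat\beta)=R_{\gamma,\sigma}+O(\tau^4)$, where
$$R_{\gamma,\sigma}=1+e_\sigma-\big(\tfrac{19}4+4\lambda_2\big)\tau^2+\omega\tau\gamma(\sigma-E\bar d)/\Gamma$$
is nonrandom. These four numbers satisfy
$$(R_{\tau,+}-R_{\tau,-})-(R_{0,+}-R_{0,-})=2\omega\tau^2/\Gamma.$$
We can therefore fix $\gamma\in\{0,\tau\}$ so that, for an absolute $c'>0$,
$$|R_{\gamma,+}-R_{\gamma,-}|\ge\omega\tau^2/\Gamma\ge c'\tau^{7/2}. \tag{S.11}$$
For small $\tau$, this gap dominates both $\epsilon=\tau^4$ and the $O(\tau^4)$ errors. A successful risk estimator would thus identify $\sigma$ with probability at least $0.88$.

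*Step 4: $C$ rows do not reveal the bit.* Given the law (S.8), the distinct rows read by any adaptive procedure are independent draws from it. It therefore suffices to consider $C$ such draws.

Their responses $\mathbf y=(y_1,\dots,y_C)$ are independent of the encoding, and $\|\mathbf y\|^2\le2C$ with probability tending to one. Their covariates can be generated from the vectors $y_ic+g_i/\sqrt8$ by adding independent $\mathcal N(0,\Sigma-I/8)$ noise. The matrix $\Sigma$ is public. The only coordinates of $c$ that are not public are $2\lambda_1v_j$, one for each share.

Given $\mathbf y$, share $j$ is thus seen only through an independent vector with law $\mathcal N(2\lambda_1v_j\mathbf y,I/8)$. The total variation distance between the two possible laws is
$$\rho'\le\frac{4\sqrt8\,\lambda_1\|\mathbf y\|}{\sqrt{2\pi}}\le8\tau^{-2}\sqrt{C/N}\le\frac1{11\Delta^2k_1}.$$
The last inequality holds for large $N$ because $(\log^{(T)}N)^2=o(\log^{(T-1)}N)$.

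Two laws at total variation distance $\rho'$ have a common component of mass $1-\rho'$. So the sample can be simulated from the public parts and a set of shares, each revealed independently with probability $1/(11\Delta^2k_1)$. By Lemma 2, this set is safe in all $J$ copies except with probability $J4^{-k_T}\le1/N$.

Hence the laws of the sample under $\sigma=+1$ and $\sigma=-1$ have total variation distance $o(1)$. No procedure identifies a uniform $\sigma$ with probability above $1/2+o(1)$. With Step 3, this proves the lower bound for $C_{\rm risk}$.

*Step 5: tuning.* Use the same construction with $\lambda_2=1$, and compare the pairs $(\lambda_1,1)$ and $(5\tau,0)$. Append one more coordinate, with diagonal entry $1/2$ in $\Sigma$, no off-diagonal entries, and entry $h\tau$ in $c$. Here $h\ge0$ is nonrandom.

The surrogate separates over the old coordinates and the new one. For the second pair, its minimizer vanishes on the old coordinates, because the old vector $c$ has norm at most $5\tau$. On the new coordinate, the two minimizers are $\frac23(h\tau-\lambda_1)_+$ and $2(h\tau-5\tau)_+$. Their contributions to $\mathcal E$, first minus second, differ by $\psi(h)\tau^2$, where $\psi$ is continuous and
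$$\psi(0)=0,\qquad\psi(h)=\tfrac89h^2+O(h+1).$$

The number $1-(R_{\gamma,+}+R_{\gamma,-})/2$ is positive and $O(\tau^2)$. Choose $h=O(1)$ so that $\psi(h)\tau^2$ equals it. Now apply Step 1 to both pairs. With probability at least $0.96$, the first full-data risk minus the second is
$$\tfrac\sigma2(R_{\gamma,+}-R_{\gamma,-})+O(\tau^4).$$
By (S.11), a successful tuning procedure would identify $\sigma$ with probability at least $0.86$. The added coordinate is public, so Step 4 excludes this. Theorem 3 is proved. ∎

**Proof of Corollary 1.** Apply Theorem 4 with $\epsilon=1/j$, and let $j=j_N$ increase slowly enough that both the failure probability and the sampling fraction are at most $1/j_N$. This gives the first claim.

A uniformly consistent procedure eventually meets the definition of $C_{\rm risk}(N,\epsilon;\lambda_2)$ for each fixed $\epsilon$. Choose $\epsilon<\epsilon_0$ with $\lfloor c_-\log(1/\epsilon)\rfloor\ge k$ and apply Theorem 3. ∎

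**Remark.** The same argument shows that the coefficients cannot be recovered from $o(N)$ rows. In (S.8), take $\Sigma=I/2$ and $c=2\lambda_1v$, with $v$ uniform on $\{\pm1\}^n$. By Step 1, $\hat\beta$ is within $O(\tau^3)$ of $\lambda_1v/\mu$ with probability at least $0.99$. By Step 4, $o(N)$ rows reveal a vanishing fraction of the signs. Every estimator of $\hat\beta$ therefore has error at least of order $\tau$ with probability bounded away from zero.
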